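\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[total={6.35in,8.6in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\gopt}{g^{\opt}}
\newcommand{\etaopt}{\eta^{\opt}}

\begin{document}

\title{\large\textbf{A Short Proof of the Limit Theory for Treatment Regimes\\ That Maximize $t$-Year Survival Probability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rule for choosing between two treatments can be estimated from censored data by maximizing a weighted Kaplan--Meier estimator of $t$-year survival. The main theorem of Jiang, Lu, Song and Davidian states that the maximized value is asymptotically normal, and that kernel smoothing does not change it to first order. We prove this theorem from one exact identity and one inequality. A smoothed linear rule is an average of ordinary linear rules, so it cannot outperform the best of them. The smoothed and unsmoothed maxima can therefore be handled by the same few lines, with no oscillation bounds and no rate of convergence for the estimated rule. The argument also gives the doubly robust version. We make explicit two conditions that the original proof uses tacitly, and show that neither can be dropped.
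\end{abstract}

\section{Introduction}

When two therapies suit different patients, a study should report both a rule for choosing between them and the survival to be expected under that rule. In the AIDS trial of \citet{Hammer}, for instance, the ranking of two drug combinations appears to reverse with age \citep{JLSD}. The rule and its survival probability are usually estimated from the same sample, so a confidence interval has to allow for the search.

\citet{Zhang} estimated such a rule, or treatment regime, by maximizing a weighted estimate of the mean outcome over a parametric class. \citet{JLSD}, henceforth JLSD, carried this over to $t$-year survival, using weighted Kaplan--Meier estimators and smoothing of the kind introduced by \citet{Horowitz}. The proof of their main theorem has three separate parts. A fixed regime is treated through a Nelson--Aalen approximation and the delta method. The effect of maximization is referred to \citet{Zhang}. Finally, the smoothed and unsmoothed criteria are compared at every regime, by a second linearization, oscillation bounds for empirical distribution functions and a Taylor expansion of the smoothing bias. In later work on survival outcomes, \citet{Xia} again treat smoothing separately, under further conditions, and \citet{ZJY} obtain normality of the maximized value by first proving a cube-root rate for the regime parameter.

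For unsmoothed criteria it is known that no such rate is needed once a uniform linear expansion is available. The argument goes back at least to \citet{Shapiro}. The closest versions for treatment regimes are those of \citet{LC}, who take the expansion as a hypothesis, and \citet[Appendix C.8]{Park}, who use a separation condition like our A7. These results do not supply the expansion for a Kaplan--Meier criterion, and they do not compare smoothed with unsmoothed maxima.

In this article we remove the analysis of smoothing as a separate problem. A smoothed regime is an ordinary regime with a random intercept, so its true value is at most the optimal value. This one-sided fact is all that Shapiro's argument requires away from the optimum, and the smoothing bias has to be bounded at a single regime only. We obtain the uniform expansion, for both kinds of regime at once, by writing the estimation error exactly as a sample mean.

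The ingredients are not new. The identity is Duhamel's equation \citep{Gill,GJ}, and the idea of combining an exact identity with a Donsker class is taken from \citet{vdL}. The averaging formula is the latent-variable form of the probit link; related representations are used for surrogate losses by \citet{MK} and \citet{KST}. What we add is their use to give one short proof of all four assertions of the theorem.

Section~\ref{sec:est} recalls the estimators, Section~\ref{sec:asy} states the results, and Section~\ref{sec:disc} comments on their scope. The conditions and proofs are in the Appendix, where the main theorem is proved in Section~\ref{sec:proof1}. Theorem and condition numbers attributed to JLSD are those of their arXiv version.

\section{Estimation of the Optimal Treatment Regime}\label{sec:est}

\subsection{Notation and Assumptions}\label{sec:notation}

We observe $n$ independent copies of $(X,A,\tilde T,\delta)$. Here $X\in\mathbb R^p$ is a covariate vector, $A\in\{0,1\}$ is the treatment, $\tilde T=\min(T,C)$ and $\delta=I(T\le C)$, for a continuous survival time $T$ and a censoring time $C$. Put $N(s)=\delta I(\tilde T\le s)$, $Y(s)=I(\tilde T\ge s)$, $\tilde X=(1,X^T)^T$ and $S_C(s)=P(C\ge s)$. As in JLSD, the potential survival times satisfy $T=T^*(A)$, the pair $\{T^*(0),T^*(1)\}$ is independent of $A$ given $X$, and $C$ is independent of $\{X,A,T^*(0),T^*(1)\}$.

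We write $\Pn f$ for the sample mean of $f$, $Pf$ for its expectation with any estimated quantities held fixed, and $\Gn=\sqrt n(\Pn-P)$. The norm of $L_q(P)$ is $\|\cdot\|_q$.

We allow a regime $g$ to take values in $[0,1]$, and read $g(x)$ as the probability of giving treatment 1. With $g^{(1)}=g(X)$ and $g^{(0)}=1-g(X)$, its survival function is
\[
S_g(u)=\sum_{a=0}^1E\big[g^{(a)}I\{T^*(a)>u\}\big].
\]
The regimes of interest are $\cG=\{g_\eta:\|\eta\|=1\}$, where $g_\eta(x)=I(\eta^T\tilde x\ge0)$, and we write $S^*(u;\eta)=S_{g_\eta}(u)$. Fix $t>0$, let $\etaopt$ maximize $S^*(t;\eta)$, and put $\gopt=g_{\etaopt}$. The regret of $g$ is
\[
R(g)=S^*(t;\etaopt)-S_g(t).
\]

\subsection{Estimation Procedure}

Let $\pi_a=P(A=a\mid X)$ and $w_g=g^{(A)}/\pi_A$. When $0<\pi_1<1$, the assumptions above imply that $S_g$ is continuous and that
\begin{equation}\label{eq:ident}
y_g(s):=E\{w_gY(s)\}=S_g(s)S_C(s),\qquad E\{w_g\,dN(s)\}=-S_C(s)\,dS_g(s).
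\end{equation}
The propensity score model is $\operatorname{logit}\pi_1=\theta^T\tilde X$. Maximum likelihood gives $\hat\theta$, and hence $\hat\pi_a$ and $\hat w_g=g^{(A)}/\hat\pi_A$. The inverse propensity score weighted Kaplan--Meier estimator is
\begin{equation}\label{eq:SI}
\widehat S_I(u;g)=\prod_{s\le u}\left[1-\frac{\Pn\{\hat w_g\,dN(s)\}}{\Pn\{\hat w_gY(s)\}}\right].
\end{equation}

The augmented estimator also uses a proportional hazards model, in which $T$ has cumulative hazard $H(s)\exp(\beta^T\nu_a)$ given $X$ and $A=a$, where $\nu_a=(X^T,a,aX^T)^T$. Let $\hat\beta$ be the partial likelihood estimator, $\hat H$ the Breslow estimator, and $\hat S_C$ the Kaplan--Meier estimator of $S_C$. We take $\hat S_C$ left-continuous, which almost surely makes no difference at the failure times. Put
\[
\hat v_a=I(A=a)/\hat\pi_a,\qquad \hat\lambda_a=\exp(\hat\beta^T\nu_a),\qquad \hat\rho_a(s)=\exp\{-\hat\lambda_a\hat H(s)\}\hat S_C(s).
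\]
The estimator $\widehat S_A(u;g)$ is \eqref{eq:SI} with $\hat w_g\,dN$ and $\hat w_gY$ replaced by
\begin{equation}\label{eq:SA}
d\hat N_g=\hat w_g\,dN+\sum_a g^{(a)}(1-\hat v_a)\hat\rho_a\hat\lambda_a\,d\hat H,\qquad
\hat Y_g=\hat w_gY+\sum_a g^{(a)}(1-\hat v_a)\hat\rho_a .
\end{equation}
For $j\in\{I,A\}$, write $\widehat S_j(u;\eta)=\widehat S_j(u;g_\eta)$, and let $\hat\eta_j^{\opt}$ maximize $\widehat S_j(t;\eta)$ over the unit sphere.

\subsection{Smoothed Estimators}

These criteria are step functions of $\eta$. To ease the search, JLSD replace $g_\eta$ by $\tilde g_\eta(x)=\Phi(\eta^T\tilde x/h)$, where $\Phi$ is the standard normal distribution function and $h=h_n>0$. Thus $\widetilde S_j(u;\eta)=\widehat S_j(u;\tilde g_\eta)$, and $\tilde\eta_j^{\opt}$ maximizes $\widetilde S_j(t;\eta)$ over the unit sphere. For $j=A$ this is the form analyzed in their Appendix, with numerator and denominator affine in $\tilde g_\eta$.

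Let $g_{\eta,r}(x)=I(\eta^T\tilde x+r\ge0)$. This regime differs from $g_\eta$ only in its intercept, so it belongs to $\cG$. Our proof rests on the formula
\begin{equation}\label{eq:mix}
\tilde g_\eta(x)=\int g_{\eta,hz}(x)\,d\Phi(z).
\end{equation}

\section{Asymptotic Properties}\label{sec:asy}

Theorems 1 and 2 are the theorems of JLSD with the same numbers. Conditions A1--A6 in the Appendix are theirs, with parts of A5 and A6 omitted. Condition A7 says that the optimal regime is well separated, and A8 that shifting its intercept by $r$ costs $O(r^2)$. JLSD do not list these two conditions. We show in the Appendix that they follow from the uniqueness and smoothness used in their proof.

\begin{theorem}\label{thm:1}
Assume A1--A5 and a correct propensity score model. Then, as $n\to\infty$:
\begin{enumerate}
\item[(i)] $\widehat S_I(u;\eta)\to^pS^*(u;\eta)$ for every $\eta$ and $0<u\le t$;
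\item[(ii)] for every $\eta$, the process $\sqrt n\{\widehat S_I(\cdot\,;\eta)-S^*(\cdot\,;\eta)\}$ has a mean zero Gaussian weak limit in $\ell^\infty[0,t]$;
\item[(iii)] under A7, $\sqrt n\{\widehat S_I(t;\hat\eta_I^{\opt})-S^*(t;\etaopt)\}\to^dN(0,\Sigma_I)$, where $\Sigma_I=P\varphi_{t,\gopt}^2$ and $\varphi$ is given in \eqref{eq:lin};
\item[(iv)] under A6--A8, $\sqrt n\{\widehat S_I(t;\hat\eta_I^{\opt})-\widetilde S_I(t;\tilde\eta_I^{\opt})\}=o_p(1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:2}
Assume A1--A5, and that at least one of the propensity score model and the proportional hazards model is correct. Then (i)--(iv) hold with the subscript $I$ replaced by $A$, where $\Sigma_A=P\psi_{t,\gopt}^2$ and $\psi$ is given in \eqref{eq:linA}.
\end{theorem}

Some conditions of the kind A7 and A8 are unavoidable. The next result shows this, and gives the exact requirements. Its sufficiency halves come from the proof of Theorem~\ref{thm:1}.

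\begin{proposition}\label{prop}
Assume A1--A5 and a correct propensity score model.
\begin{enumerate}
\item[(a)] The conclusion of (iii) holds if and only if $\|\varphi_{t,g}-\varphi_{t,\gopt}\|_2\to0$ as $R(g)\to0$ with $g\in\cG$.
\item[(b)] Under A7, the conclusion of (iv) holds if and only if $\sqrt n\min_{\|\eta\|=1}R(\tilde g_\eta)\to0$.
\item[(c)] Under the six conditions listed by JLSD, the conclusion of (iii) can fail. The conclusion of (iv) can fail even if A7 is added.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:disc}

The bandwidth enters the proof only through the bound $R(\tilde g_{\etaopt})=O(h^2)$. It therefore needs no lower bound. It may also depend on $\eta$ and on the data, as it does in the implementation of JLSD, provided that its value at $\etaopt$ is $o_p(n^{-1/4})$. The function $\Phi$ can be replaced by any continuous distribution function with a finite second moment.

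JLSD also state a version for two decision points, without explicit conditions or a written proof. We do not treat that version here.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Theorems}

The regularity conditions are as follows.
\begin{enumerate}
\item[A1.] $X$ is bounded.
\item[A2.] $\pi_0$ and $\pi_1$ are bounded below by a positive constant.
\item[A3.] The expected logistic score has a unique zero $\theta^*$. We write $\pi_a^*$ and $w_g^*$ for $\hat\pi_a$ and $\hat w_g$ with $\theta^*$ in place of $\hat\theta$.
\item[A4.] $P(\tilde T\ge\tau)>0$ for a fixed $\tau>t$, and the limiting partial likelihood score on $[0,\tau]$ has a unique zero $\beta^*$. With $\lambda_a=\exp(\beta^{*T}\nu_a)$, the function $H(u)=\int_0^uE\{dN(s)\}/E\{Y(s)\lambda_A\}$ is finite at $\tau$.
\item[A5.] $\displaystyle\sup_{g\in\cG}E\left(\left[\int_0^t\frac{dN(s)}{\pi_A^*\,E\{w_g^*Y(s)\}}\right]^2\right)<\infty$.
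\item[A6.] $nh^4\to0$.
\item[A7.] $\|g-\gopt\|_1\to0$ as $R(g)\to0$ with $g\in\cG$.
\item[A8.] $R(g_{\etaopt,r})=O(r^2)$ as $r\to0$.
\end{enumerate}

JLSD treat $\etaopt$ as the unique maximizer, and their proof takes each index $\eta^T\tilde X$ to have a conditional density with bounded derivative. These premises imply A7 and A8. Indeed, if no hyperplane carries mass, then $\eta\mapsto g_\eta$ is continuous from the unit sphere to $L_1(P)$, and uniqueness gives A7 by compactness. Next, by \eqref{eq:ident}, $S_g(t)$ is a constant plus $E\{g(X)Q\}$, where $Q=(2A-1)Y(t)/\{\pi_AS_C(t)\}$ is bounded. Suppose that the optimal index has a density with bounded derivative near zero, conditionally on any variables that determine $Q$. Then $r\mapsto R(g_{\etaopt,r})$ has a bounded second derivative near its minimum point $r=0$, which gives A8.

For a function $m$ of one real variable, let $\|m\|_v$ be its supremum norm $\|m\|_\infty$ plus its total variation. This norm is submultiplicative. We use two textbook facts \citep[Sections 2.1, 2.6 and 2.10]{vdVW}.
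\begin{enumerate}
\item[D1.] For a random vector $V$ and a constant $B$, the functions $m(b^TV)$, with $b$ arbitrary and $\|m\|_v\le B$, form a Donsker class. (They lie in a multiple of the closed symmetric convex hull of the indicators of half-spaces.) Sums and products of uniformly bounded Donsker classes are Donsker.
\item[D2.] Over a uniformly bounded Donsker class, $\sup_f|\Gn f|=O_p(1)$. Moreover, if $\epsilon_n=o_p(1)$, then $\Gn(f-f')=o_p(1)$ uniformly over $\|f-f'\|_2\le\epsilon_n$.
\end{enumerate}
We also use the usual expansion of the logistic regression estimator under A1 and A3 \citep[Chapter 5]{vdV}:
\begin{equation}\label{eq:theta}
\sqrt n(\hat\theta-\theta^*)=J^{-1}\Gn U+o_p(1),\qquad U=(A-\pi_1^*)\tilde X,\quad J=E(\pi_0^*\pi_1^*\tilde X\tilde X^T).
\end{equation}

Let $\cG^+$ consist of $\cG$ and the smoothed regimes, for all $\eta$ and all $h>0$. This class does not depend on $n$, and it is Donsker by D1. Stochastic orders below are uniform in $g\in\cG^+$, in $u,s\in[0,t]$, and in the observation at which a function is evaluated.

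\subsection{Proof of Theorem 1}\label{sec:proof1}

\paragraph{Step 1: averaging.}
There is a constant $c>0$, and for each $\epsilon>0$ a constant $K_\epsilon$, such that for all $g\in\cG$
\begin{equation}\label{eq:three}
y_g(t)\ge c,\qquad R(g)\ge0,\qquad \|g-\gopt\|_1\le\epsilon+K_\epsilon R(g).
\end{equation}
The second inequality is the definition of $\etaopt$. The third restates A7, and is used only in Step 3. The first holds because $S_C(t)>0$ by A4, while by \eqref{eq:ident} and $w_g\le\pi_A^{-2}$ the expectation in A5 is at least
\[
\int_0^t\frac{E(w_g\,dN)}{y_g^2}\ge\int_0^t\frac{-dS_g}{S_g^2}=\frac1{S_g(t)}-1 .
\]
Now $y_g$ and $R(g)$ are affine in $g$, and the norm is convex. By \eqref{eq:mix}, all three inequalities therefore extend to $\cG^+$. Similarly, A8 and $R\le1$ give $R(g_{\etaopt,r})\le Kr^2$ for all $r$ and some $K$, so under A6 and A8
\begin{equation}\label{eq:bias}
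R(\tilde g_{\etaopt})=\int R(g_{\etaopt,hz})\,d\Phi(z)\le Kh^2=o(n^{-1/2}).
\end{equation}

\paragraph{Step 2: an exact identity.}
Put $\Lambda_g=-\log S_g$, and for a function $k$ on $[0,t]$ let
\[
M_g(k)=\int_0^tk\,(dN-Y\,d\Lambda_g)=\delta I(\tilde T\le t)k(\tilde T)-\int_0^{t\wedge\tilde T}k\,d\Lambda_g .
\]
By \eqref{eq:ident}, $P\{w_gM_g(k)\}=0$ for every bounded $k$. Since $\Lambda_g(t)\le-\log c$, D1 with $V=\tilde T$ shows that
\[
\mathcal F_B=\{w_gM_g(k):g\in\cG^+,\ \|k\|_v\le B\}
\]
is a bounded Donsker class for each $B$. So is the class of functions $w_gY(s)$.

The gradient of $\log\pi_A$ in $\theta$ is $U$, and $X$ is bounded. Hence
\begin{equation}\label{eq:w}
\hat w_g=w_g\{1-U^T(\hat\theta-\theta^*)+O_p(n^{-1})\}.
\end{equation}
By D2, $\hat y_g(s):=\Pn\{\hat w_gY(s)\}=y_g(s)+o_p(1)$, so we may work on the event that $\hat y_g\ge c/2$ on $[0,t]$ for all $g\in\cG^+$. The product rule and \eqref{eq:SI} give
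\[
d\left\{\frac{\widehat S_I(s;g)}{S_g(s)}\right\}=-\frac{\widehat S_I(s-;g)}{S_g(s)\hat y_g(s)}\,\Pn\big[\hat w_g\{dN(s)-Y(s)\,d\Lambda_g(s)\}\big].
\]
Integrating over $(0,u]$, we obtain the identity
\begin{equation}\label{eq:exact}
Z_n(u,g):=\sqrt n\{\widehat S_I(u;g)-S_g(u)\}=-\sqrt n\,\Pn\{\hat w_gM_g(\hat k_{u,g})\},
\end{equation}
where the integrand and its population counterpart are
\[
\hat k_{u,g}(s)=I(s\le u)\frac{S_g(u)\widehat S_I(s-;g)}{S_g(s)\hat y_g(s)},\qquad
k_{u,g}(s)=I(s\le u)\frac{S_g(u)}{y_g(s)} .
\]
Both are products of uniformly bounded monotone functions of $s$. Thus $\hat f_{u,g}=w_gM_g(\hat k_{u,g})$ and $f_{u,g}=w_gM_g(k_{u,g})$ lie in one fixed class $\mathcal F_B$, whose members have mean zero. Substituting \eqref{eq:w} in \eqref{eq:exact} gives
\begin{equation}\label{eq:twice}
Z_n(u,g)=-\Gn\hat f_{u,g}+\Pn(\hat f_{u,g}U^T)\sqrt n(\hat\theta-\theta^*)+o_p(1).
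\end{equation}

We use \eqref{eq:twice} twice. First, with D2, it shows that $Z_n=O_p(1)$. This proves (i), and implies $\hat k_{u,g}=k_{u,g}+o_p(1)$ and hence $\hat f_{u,g}=f_{u,g}+o_p(1)$. Second, D2 now lets us replace $\hat f$ by $f$, and $\Pn(fU^T)$ by $P(fU^T)$. With \eqref{eq:theta}, this yields
\begin{equation}\label{eq:lin}
Z_n(u,g)=\Gn\varphi_{u,g}+o_p(1),\qquad \varphi_{u,g}=-f_{u,g}+P(f_{u,g}U^T)J^{-1}U .
\end{equation}
The functions $\varphi_{u,g}$ have mean zero and form a Donsker class, which proves (ii). In the notation of JLSD, $\varphi_{u,g_\eta}=-S^*(u;\eta)\zeta(u;\eta)$, so $\Sigma_I$ is their variance.

The expansion is continuous in $g$. If $d=\|g-g'\|_1$, then $S_g-S_{g'}$ has total variation at most $2d$. By the first bound in \eqref{eq:three}, $\|k_{u,g}-k_{u,g'}\|_\infty$ and the total variation of $\Lambda_g-\Lambda_{g'}$ on $[0,t]$ are $O(d)$. So $|\varphi_{u,g}-\varphi_{u,g'}|$ is at most a constant times $|g-g'|+d$. By D2, for any random $g_n\in\cG^+$,
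\begin{equation}\label{eq:cont}
\|g_n-\gopt\|_1=o_p(1)\quad\Longrightarrow\quad Z_n(t,g_n)=\Gn\varphi_{t,\gopt}+o_p(1).
\end{equation}

\paragraph{Step 3: one inequality for both maxima.}
Let $(\hat g,g^\circ)$ be either $(g_{\hat\eta_I^{\opt}},\gopt)$ or $(\tilde g_{\tilde\eta_I^{\opt}},\tilde g_{\etaopt})$. In both cases $\widehat S_I(t;\hat g)\ge\widehat S_I(t;g^\circ)$, and $R(\hat g)\ge0$ by Step 1. Therefore
\begin{equation}\label{eq:sandwich}
\begin{split}
Z_n(t,g^\circ)-\sqrt nR(g^\circ)&\le\sqrt n\{\widehat S_I(t;\hat g)-S^*(t;\etaopt)\}\\
&=Z_n(t,\hat g)-\sqrt nR(\hat g)\ \le\ Z_n(t,\hat g).
\end{split}
\end{equation}
Here $\sqrt nR(g^\circ)\to0$, trivially in the first case and by \eqref{eq:bias} in the second. As $Z_n=O_p(1)$, it follows that $R(\hat g)=O_p(n^{-1/2})$. By \eqref{eq:three}, both $\hat g$ and $g^\circ$ tend to $\gopt$ in $L_1(P)$, in probability. By \eqref{eq:cont}, both ends of \eqref{eq:sandwich} equal $\Gn\varphi_{t,\gopt}+o_p(1)$. The unsmoothed and smoothed maxima thus have the same expansion,
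\[
\sqrt n\{\widehat S_I(t;\hat g)-S^*(t;\etaopt)\}=\Gn\varphi_{t,\gopt}+o_p(1),
\]
which proves (iii) and (iv). \qed

\medskip
\noindent\emph{Remark.} The proof of JLSD also asserts that $\widetilde S_I(t;\eta)-\widehat S_I(t;\eta)=o_p(n^{-1/2})$ uniformly in $\eta$. We have not needed this, but it follows from Step 2 under their uniform smoothness, which gives $\|\tilde g_\eta-g_\eta\|_1\to0$ and $S_{\tilde g_\eta}(t)-S_{g_\eta}(t)=O(h^2)$ uniformly in $\eta$. In that case (iv) holds without A7.

\subsection{Proof of Theorem 2}

Step 1 stands. If only the hazards model is correct, the bound on $y_g(t)$ follows instead from $S_g(t)\ge\exp\{-H(t)\sup\lambda_a\}$, the supremum being over $a$ and $X$. Step 3 uses nothing from Step 2 except $Z_n=O_p(1)$ and \eqref{eq:cont}. So we only have to repeat Step 2, with $Z_n$ and $\hat k$ now defined from $\widehat S_A$ and $\hat y_g=\Pn\hat Y_g$.

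Like JLSD, we use the classical limit theory of $\hat\gamma=(\hat\beta,\hat H,\hat S_C)$, in the supremum norm on $[0,t]$ \citep{Gill,AG,LW}. Under A1 and A4, $\hat\gamma\to^p\gamma=(\beta^*,H,S_C)$. If the hazards model is correct, then $\sqrt n(\hat\gamma-\gamma)=\Gn\phi+o_p(1)$, where the coordinates of $\phi$ have mean zero and form a bounded Donsker class. In that case the weak limit of $W_n=\sqrt n(\hat H-H)$ has continuous paths. We also use the bound
\begin{equation}\label{eq:parts}
\Big|\int_0^t\ell\,dW\Big|\le2\|\ell\|_v\|W\|_\infty ,
\end{equation}
which follows from integration by parts.

\paragraph{The estimating function and its mean.}
The role of $\hat w_gM_g(k)$ is now played by
\begin{gather*}
\hat F_g(k)=\int_0^tk\,(d\hat N_g-\hat Y_g\,d\Lambda_g)=\sum_ag^{(a)}\{\hat v_aM_g(k)+(1-\hat v_a)\hat q_a\},\\
\hat q_a=\int_0^tk\hat\rho_a(\hat\lambda_a\,d\hat H-d\Lambda_g).
\end{gather*}
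Let $F_g(k)$, $q_a$ and $\rho_a$ be the same quantities evaluated at $(\theta^*,\gamma)$. With probability tending to one, $\hat\theta$, $\hat\beta$ and $\hat H(t)$ lie in fixed bounded sets. For $\|k\|_v\le B$, each of $1/\hat\pi_a$, $\hat\rho_a(s)$ and $\hat q_a$ is then a uniformly bounded, uniformly Lipschitz function of one bounded linear index. By D1, $\hat F_g(k)$ and $\hat Y_g(s)$ lie in a fixed bounded Donsker class.

Let $\mu_a=E\{M_g(k)\mid X,A=a\}$. Conditioning on $X$, and using $\sum_aP(g^{(a)}\mu_a)=P\{w_gM_g(k)\}=0$, we get
\begin{equation}\label{eq:dr}
P\hat F_g(k)=\sum_aP\{g^{(a)}(1-\pi_a/\hat\pi_a)(\hat q_a-\mu_a)\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:q}
\hat q_a-q_a=\int_0^tk\hat\rho_a\hat\lambda_a\,d(\hat H-H)+\int_0^tk(\hat\rho_a\hat\lambda_a-\rho_a\lambda_a)\,dH-\int_0^tk(\hat\rho_a-\rho_a)\,d\Lambda_g,
\end{equation}
which is $O_p(\|\hat\gamma-\gamma\|_\infty)$ by \eqref{eq:parts}. If the propensity score model is correct, then $1-\pi_a/\hat\pi_a=O_p(n^{-1/2})$. If the hazards model is correct, then $\mu_a=q_a$, so $\hat q_a-\mu_a=O_p(n^{-1/2})$. In either case $P\hat F_g(k)=O_p(n^{-1/2})$, uniformly over $\|k\|_v\le B$.

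\paragraph{Consistency.}
The difference $P\hat Y_g(s)-y_g(s)$ is given by \eqref{eq:dr} with the last factor replaced by $\hat\rho_a(s)-E\{Y(s)\mid X,A=a\}$. Hence $\hat y_g=y_g+o_p(1)$ in either case. With probability tending to one, $\|1/\hat y_g\|_v$ and $\kappa=\int_0^t|\Pn d\hat N_g|/\hat y_g$ are therefore bounded by a constant. Since $\|\widehat S_A(\cdot\,;g)\|_v\le(1+\kappa)e^\kappa$, so is $\|\hat k_{u,g}\|_v$. The identity \eqref{eq:exact} now reads
\begin{equation}\label{eq:exactA}
Z_n(u,g)=-\Gn\hat F_g(\hat k_{u,g})-\sqrt n\,P\hat F_g(\hat k_{u,g}).
\end{equation}
Thus $Z_n=O_p(1)$, which proves (i).

\paragraph{The expansion.}
Fix $g\in\cG$, and let $g_n\in\cG^+$ be random with $\|g_n-g\|_1=o_p(1)$. As in Step 2, $\hat k_{u,g_n}\to k_{u,g}$ uniformly and $\Lambda_{g_n}\to\Lambda_g$ in total variation, in probability. With \eqref{eq:q}, this shows that $\|\hat F_{g_n}(\hat k_{u,g_n})-F_g(k_{u,g})\|_2=o_p(1)$. By D2, the first term of \eqref{eq:exactA} at $g_n$ is $-\Gn F_g(k_{u,g})+o_p(1)$. We show that the second is $-\Gn D_{u,g}+o_p(1)$ for a mean zero function $D_{u,g}$.

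Suppose that the propensity score model is correct. Then
$1-\pi_a/\hat\pi_a=(a-\pi_1)\tilde X^T(\hat\theta-\theta^*)+O_p(n^{-1})$,
and \eqref{eq:dr} gives
\[
D_{u,g}=\sum_aP\{g^{(a)}(q_a-\mu_a)(a-\pi_1)\tilde X^T\}J^{-1}U,
\]
with $q_a$ and $\mu_a$ evaluated at $(g,k_{u,g})$.

Suppose instead that the hazards model is correct. Multiply \eqref{eq:q}, taken at $(g_n,\hat k_{u,g_n})$, by $\sqrt n$. Its first integrand may be replaced by $k_{u,g}\rho_a\lambda_a$, by the usual Helly--Bray argument. Indeed, the difference $\ell_n$ satisfies $\|\ell_n\|_v=O_p(1)$ and $\|\ell_n\|_\infty=o_p(1)$. With $W_n^m(s)=W_n(\lfloor ms/t\rfloor t/m)$, \eqref{eq:parts} gives
\[
\Big|\int_0^t\ell_n\,dW_n\Big|\le2\|\ell_n\|_v\|W_n-W_n^m\|_\infty+2m\|\ell_n\|_\infty\|W_n\|_\infty ,
\]
which tends to zero in probability as $n\to\infty$ and then $m\to\infty$. The other two integrands are $O_p(1)$, so there too we may replace $(g_n,\hat k_{u,g_n})$ by $(g,k_{u,g})$. Taylor's formula for $\hat\lambda_a$ and $\hat\rho_a(s)$ then shows that $\sqrt n$ times \eqref{eq:dr} equals $L_u\{\sqrt n(\hat\gamma-\gamma)\}+o_p(1)$, where
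\begin{gather*}
L_u(b,\alpha,\chi)=\sum_aP\left[g^{(a)}\Big(1-\frac{\pi_a}{\pi_a^*}\Big)\int_0^tk_{u,g}\big\{\rho_a\lambda_a\,d\alpha+\rho_a\dot\lambda_a\,dH+\dot\rho_a(\lambda_a\,dH-d\Lambda_g)\big\}\right],\\
\dot\lambda_a=\lambda_ab^T\nu_a,\qquad \dot\rho_a=e^{-\lambda_aH}\chi-\rho_a(\dot\lambda_aH+\lambda_a\alpha).
\end{gather*}
By \eqref{eq:parts}, the linear maps $L_u$ are bounded in the supremum norm, uniformly in $u$. So we may take $D_{u,g}=L_u(\phi)$.

In both cases, uniformly in $u$,
\begin{equation}\label{eq:linA}
Z_n(u,g_n)=\Gn\psi_{u,g}+o_p(1),\qquad \psi_{u,g}=-F_g(k_{u,g})-D_{u,g},
\end{equation}
and $P\psi_{u,g}=0$. The process $u\mapsto\Gn\psi_{u,g}$ is a bounded linear image of an empirical process over a Donsker class, so the choice $g_n=g$ proves (ii). The choice $g=\gopt$ gives \eqref{eq:cont} with $\psi$ in place of $\varphi$, and Step 3 proves (iii) and (iv). As in JLSD, $\Sigma_A$ is the asymptotic variance of $\widehat S_A(t;\etaopt)$. \qed

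\subsection{Proof of Proposition 1}

(a) In the unsmoothed case, Step 3 uses A7 only to pass from $R(\hat g)=o_p(1)$ to $Z_n(t,\hat g)=\Gn\varphi_{t,\gopt}+o_p(1)$. The stated condition gives this directly, by \eqref{eq:lin} and D2.

The converse reflects the familiar behavior of a maximum at a tie \citep{Shapiro,FS}. Suppose that the conclusion of (iii) holds, and let $g_j\in\cG$ satisfy $R(g_j)\to0$. Choose $n=n_j\to\infty$ so slowly that $\sqrt nR(g_j)\to0$. By \eqref{eq:lin},
\[
\sqrt n\{\widehat S_I(t;\hat\eta_I^{\opt})-S^*(t;\etaopt)\}\ge\max(\Gn\varphi_{t,\gopt},\Gn\varphi_{t,g_j})+o_p(1).
\]
The functions $\varphi$ are uniformly bounded. By Lindeberg's theorem, every subsequence has a further one along which the pair on the right converges, together with its covariance matrix, to a mean zero normal pair $(\xi,\xi')$. The left side has a mean zero limit, so $0\ge E\max(\xi,\xi')=E|\xi-\xi'|/2$. Hence $\xi=\xi'$, and $\|\varphi_{t,g_j}-\varphi_{t,\gopt}\|_2\to0$.

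(b) For sufficiency, take $g^\circ$ in Step 3 to be a smoothed regime of least regret. For necessity, let $\hat g=\tilde g_{\tilde\eta_I^{\opt}}$. The conclusion of (iv) and the expansion of the unsmoothed maximum give
\[
Z_n(t,\hat g)-\sqrt nR(\hat g)=\Gn\varphi_{t,\gopt}+o_p(1).
\]
Thus $R(\hat g)=o_p(1)$. By \eqref{eq:three} and \eqref{eq:cont}, the display reduces to $\sqrt nR(\hat g)=o_p(1)$. Finally, $0\le\min_\eta R(\tilde g_\eta)\le R(\hat g)$.

(c) Let $X$ be uniform on $[-1,1]$, $\pi_1=1/2$, $C$ standard exponential and $h=n^{-1/3}$. In both examples below, $T^*(a)$ is exponential given $X$, with rate 1 or 2. The limiting logistic and partial log-likelihoods are then strictly concave and tend to $-\infty$ in every direction, and $\inf_gy_g(t)>0$. So A1--A6 hold. So do the parts we omitted, namely $nh\to\infty$ and three further moment bounds, which here concern uniformly bounded variables.

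First let the rate always be 1. The constant regimes 1 and 0 both have regret zero, and $f_{t,1}-f_{t,0}=2(2A-1)M_1(k_{t,1})$. This is not almost surely a function of $(X,A)$, whereas $U$ is. So $\varphi_{t,1}\ne\varphi_{t,0}$, and the conclusion of (iii) fails by (a).

Next let the rate be 1 if $a=I(X\ge0)$, and 2 otherwise. Then $\etaopt=(0,1)^T$ is unique and $R(g)=(e^{-t}-e^{-2t})\|g-\gopt\|_1$, so A7 holds. Every $\tilde g_\eta$ is Lipschitz with constant $1/h$, so
\[
\|\tilde g_\eta-\gopt\|_1=\frac12\int_0^1\{1-\tilde g_\eta(x)+\tilde g_\eta(-x)\}\,dx\ge\frac12\int_0^{h/2}\Big(1-\frac{2x}h\Big)dx=\frac h8 .
\]
Since $\sqrt nh\to\infty$, the conclusion of (iv) fails by (b). \qed

\end{document}
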